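\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[square,numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the Ji--Sun theorem on the\\ minimum mean square estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ji and Sun proved that a bounded random variable has an almost surely unique
minimum mean square estimator under a sublinear operator which is continuous
from above and proper. We give a short proof which uses only the Hahn--Banach
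theorem, ordinary conditional expectation and Fatou's lemma. One inequality
yields existence, uniqueness and the representation of the estimator as a
conditional expectation. A separate elementary argument recovers their
existence theorem for operators which are continuous from above but need not
be proper.
\end{abstract}

\section{Introduction}

Under a single probability measure $P$, the best mean square estimate of a
bounded random variable $\xi$ from a sub $\sigma$-algebra $\mathcal{C}$ is
$\hat\eta=E_P[\xi|\mathcal{C}]$. The reason is the Pythagorean identity: for
every bounded $\mathcal{C}$-measurable $\eta$,
\begin{equation}\label{pyth}
E_P[(\xi-\eta)^2]=E_P[(\xi-\hat\eta)^2]+E_P[(\eta-\hat\eta)^2].
\end{equation}

Coherent risk measures \cite{ADEH} and certain $g$-expectations \cite{Peng}
replace $E_P$ by a sublinear operator $\rho$, for which (\ref{pyth}) is no
longer available. Ji and Sun \cite[Theorem 3.6]{JS} showed that
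$\rho[(\xi-\eta)^2]$ still has an almost surely unique minimizer if $\rho$ is
continuous from above and proper; see also \cite{SJ}. They first represent
$\rho$ by a weakly compact set of densities and find a minimizer by
Koml\'os' theorem. A second use of that theorem, together with the
Dunford--Pettis theorem, gives a least favourable measure. A minimax theorem
then provides a saddle point, and uniqueness comes from a computation with the
conditional densities of a mixture of two measures. Ji, Kong and Sun
\cite{JKS} treat unbounded variables under integrability and stability
assumptions. They use weak limits and convex combinations in place of
Koml\'os' theorem, and keep the minimax theorem and the mixture computation.
Convex operators and filtering are studied in \cite{JKSZ}.

Our aim is a simpler proof of the theorem of \cite{JS}, under the same
assumptions. We find the measure before the estimator. The Hahn--Banach
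theorem gives a probability measure $\hat P$ for which (\ref{pyth}) turns into
\begin{equation}\label{intro}
E_{\hat P}\big[(\eta-E_{\hat P}[\xi|\mathcal{C}])^2\big]
\le\rho[(\xi-\eta)^2]-\alpha ,
\end{equation}
where $\alpha$ is the infimum of $\rho[(\xi-\eta)^2]$. So every minimizing
sequence converges in $L^2(\hat P)$, and its limit is known in advance. For
proper $\rho$, this limit is a minimizer by Fatou's lemma, and it is the only
one by (\ref{intro}). No compactness argument, quoted minimax theorem or
computation with densities is needed, and no result of \cite{JS} is assumed.

The ingredients are classical. The Hahn--Banach step is an instance of the
Mazur--Orlicz theorem \cite{MO}, and we prove it with the usual auxiliary
functional, as in \cite{Ptak} and \cite[Section 1]{Simons}. Ji and Sun use the
Mazur--Orlicz theorem for another purpose in \cite[Lemma 4.1]{JS}. Looking for
a minimax estimator as the Bayes estimator of a least favourable distribution
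is standard in decision theory \cite[Chapter 5]{LC}. Pythagorean inequalities
which force nearly optimal sequences to converge are familiar from entropy
optimization \cite{Topsoe}, and their link with saddle points is developed in
\cite{GD}. Our contribution is to observe that these ideas reduce the theorem
of Ji and Sun to (\ref{intro}).

Section 2 fixes the setting. The theorem is proved in sections 3.1 and 3.2,
and that proof uses nothing from sections 3.3 and 4. Section 3.3 shows that
continuity from above alone suffices for existence, which is
\cite[Theorem 3.2]{JS}. Section 4 reads off the saddle point characterization
from (\ref{intro}). Two textbook facts are recalled in the appendix.

\section{Problem formulation}

\subsection{Preliminary}

Let $\mathbb{F}$ be the space of bounded measurable real functions on a
measurable space $(\Omega,\mathcal{F})$.

\begin{definition}
A map $\rho:\mathbb{F}\to\mathbb{R}$ is a sublinear operator if it is
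monotone, subadditive and positively homogeneous, and $\rho(c)=c$ for all
constants $c$. It is continuous from above if $\rho(X_n)\downarrow0$ whenever
$X_n\in\mathbb{F}$ and $X_n\downarrow0$ pointwise.
\end{definition}

Throughout, $\rho$ is a sublinear operator and $\mathcal{P}$ is the set of all
linear functionals $L$ on $\mathbb{F}$ with $L\le\rho$. The next fact is
standard.

\begin{lemma}\label{rep}
Let $\rho$ be continuous from above. Then each element of $\mathcal{P}$ is the
expectation $E_P$ under a probability measure $P$, with which we identify it,
and
\begin{equation}\label{max}
\rho(X)=\max_{P\in\mathcal{P}}E_P[X],\qquad X\in\mathbb{F}.
\end{equation}
\end{lemma}

\begin{proof}
If $L\in\mathcal{P}$, then $-\rho(-X)\le L(X)\le\rho(X)$, so $L$ is positive
and $L(1)=1$. The additive set function $P(A):=L(\mathbf{I}_A)$ is countably
additive, because $P(A_n)\le\rho(\mathbf{I}_{A_n})\to0$ when
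$A_n\downarrow\emptyset$. Uniform approximation by simple functions gives
$L=E_P$. Formula (\ref{max}) is the Hahn--Banach theorem (Theorem \ref{HB}).
\end{proof}

\begin{definition}
An operator $\rho$ which is continuous from above is proper if there is a
probability measure $P_0$ with the same null sets as every $P\in\mathcal{P}$.
\end{definition}

\subsection{Minimum mean square estimator}

Fix $\xi\in\mathbb{F}$ and a sub $\sigma$-algebra
$\mathcal{C}\subset\mathcal{F}$. Write $\mathbb{C}$ for the
$\mathcal{C}$-measurable elements of $\mathbb{F}$, and put
\[
J(\eta):=\rho[(\xi-\eta)^2],\qquad
\alpha:=\inf_{\eta\in\mathbb{C}}J(\eta)\in[0,\infty).
\]

\begin{problem}\label{prob}
Minimize $J$ over $\mathbb{C}$.
\end{problem}

Following \cite{JS}, we call an optimal solution a minimum mean square
estimator of $\xi$.

\section{Existence and uniqueness results}

\subsection{Existence}

\begin{lemma}\label{key}
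Let $\rho$ be continuous from above. There is a $\hat P\in\mathcal{P}$ such
that, with $\hat\eta\in\mathbb{C}$ a version of $E_{\hat P}[\xi|\mathcal{C}]$,
\begin{equation}\label{ineq}
\alpha+E_{\hat P}[(\eta-\hat\eta)^2]\le E_{\hat P}[(\xi-\eta)^2]\le J(\eta),
\qquad\eta\in\mathbb{C}.
\end{equation}
\end{lemma}

\begin{proof}
For $X\in\mathbb{F}$ set
\[
q(X):=\inf_{t>0,\ \eta\in\mathbb{C}}
\big\{\rho[X+t(\xi-\eta)^2]-t\alpha\big\}.
\]
By sublinearity, the term in braces lies between $-\rho(-X)$ and
$\rho(X)+t(J(\eta)-\alpha)$. Hence $q$ is finite, $q\le\rho$ and $q(0)=0$.
Rescaling $t$ shows that $q$ is positively homogeneous. For $s,t>0$ and
$\zeta,\eta\in\mathbb{C}$, convexity of the square gives
\[
(s+t)\Big(\xi-\frac{s\zeta+t\eta}{s+t}\Big)^2\le s(\xi-\zeta)^2+t(\xi-\eta)^2 .
\]
Since $\rho$ is monotone and subadditive, it follows that
\[
q(X+Y)\le\big\{\rho[X+s(\xi-\zeta)^2]-s\alpha\big\}
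+\big\{\rho[Y+t(\xi-\eta)^2]-t\alpha\big\},
\]
so $q$ is subadditive.

By the Hahn--Banach theorem there is a linear functional below $q$. As
$q\le\rho$, it equals $E_{\hat P}$ for some $\hat P\in\mathcal{P}$. Let
$\hat\eta\in\mathbb{C}$ be a version of $E_{\hat P}[\xi|\mathcal{C}]$. The
choice $t=1$, $\eta=\hat\eta$ gives $q(-(\xi-\hat\eta)^2)\le-\alpha$, and
therefore
\[
E_{\hat P}[(\xi-\hat\eta)^2]\ge\alpha .
\]
Inserting this in (\ref{pyth}) with $P=\hat P$ gives the first inequality in
(\ref{ineq}). The second holds because $E_{\hat P}\le\rho$.
\end{proof}

\begin{theorem}\label{exist}
Let $\rho$ be continuous from above and proper. Then the function $\hat\eta$
of Lemma \ref{key} is an optimal solution of Problem \ref{prob}.
\end{theorem}

\begin{proof}
Choose $\eta_n\in\mathbb{C}$ with $J(\eta_n)\le\alpha+2^{-n}$. By
(\ref{ineq}), $E_{\hat P}[\sum_{n\ge1}(\eta_n-\hat\eta)^2]\le1$. Thus
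$\eta_n\to\hat\eta$ almost surely under $\hat P$, and by properness under
every $P\in\mathcal{P}$. Fatou's lemma gives
\begin{equation}\label{fatou}
E_P[(\xi-\hat\eta)^2]\le\liminf_nE_P[(\xi-\eta_n)^2]\le\lim_nJ(\eta_n)=\alpha .
\end{equation}
Taking the supremum over $P$ and using (\ref{max}), we get
$J(\hat\eta)\le\alpha$.
\end{proof}

\subsection{Uniqueness}

\begin{theorem}[{Ji and Sun \cite[Theorem 3.6]{JS}}]\label{unique}
Let $\rho$ be continuous from above and proper. For every $\xi\in\mathbb{F}$
and every sub $\sigma$-algebra $\mathcal{C}$, Problem \ref{prob} has exactly
one optimal solution up to $P_0$-null sets. It equals
$E_{\hat P}[\xi|\mathcal{C}]$ for some $\hat P\in\mathcal{P}$.
\end{theorem}

\begin{proof}
By Theorem \ref{exist}, $\hat\eta$ is optimal. If $\eta\in\mathbb{C}$ and
$J(\eta)=\alpha$, then (\ref{ineq}) gives $E_{\hat P}[(\eta-\hat\eta)^2]=0$.
So $\eta=\hat\eta$ almost surely under $\hat P$, and hence under $P_0$.
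\end{proof}

\subsection{Existence without properness}

The main theorem is now proved. For completeness we also treat
\cite[Theorem 3.2 and Remark 3.3]{JS}, where $\rho$ need not be proper. In
that case uniqueness can fail, and Lemma \ref{key} need not identify a
minimizer.

\begin{example}
Let $\Omega=\{1,2,3\}$, $\rho(X)=\max X$, $\mathcal{C}=\sigma(\{3\})$ and
$\xi=(1,-1,0)$. For $\eta=(a,a,b)$ we have $J(\eta)=\max\{(1+|a|)^2,b^2\}$, so
the optimal solutions are $(0,0,b)$ with $|b|\le1$. Here
$\hat P=(\frac12,\frac12,0)$, and $(0,0,b)$ is a version of
$E_{\hat P}[\xi|\mathcal{C}]$ for every real $b$.
\end{example}

We use two well-known devices: an exhaustion argument in the manner of Halmos
and Savage \cite{HS}, and the choice of elements of nearly minimal norm in
nested convex sets (see for instance \cite{BSV}).

\begin{lemma}\label{dom}
Let $\rho$ be continuous from above. There is a probability measure $P_0$ with
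$P\ll P_0$ for all $P\in\mathcal{P}$.
\end{lemma}

\begin{proof}
Given $P_1,\dots,P_{n-1}\in\mathcal{P}$, let $\mathcal{N}_n$ be the class of
their common null sets, with $\mathcal{N}_1=\mathcal{F}$. Put
$c_n:=\sup\{P(A):P\in\mathcal{P},\,A\in\mathcal{N}_n\}$, and choose
$P_n\in\mathcal{P}$ and $A_n\in\mathcal{N}_n$ with $P_n(A_n)\ge c_n/2$. The
sets $B_n:=A_n\setminus\bigcup_{m>n}A_m$ are disjoint, and $P_n(A_m)=0$ for
$m>n$. Hence
\[
c_n/2\le P_n(B_n)\le\rho\big(\mathbf{I}_{\bigcup_{m\ge n}B_m}\big)\to0 .
\]
A null set $A$ of $P_0:=\sum_{n\ge1}2^{-n}P_n$ lies in every $\mathcal{N}_n$,
so $P(A)\le\inf_nc_n=0$ for all $P\in\mathcal{P}$.
\end{proof}

\begin{theorem}\label{general}
Suppose that $\rho=\sup_{P\in\mathcal{Q}}E_P$ for a family $\mathcal{Q}$ of
probability measures, all absolutely continuous with respect to one
probability measure $P_0$. By Lemmas \ref{rep} and \ref{dom}, this holds
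whenever $\rho$ is continuous from above. If $|\xi|\le M$, then Problem
\ref{prob} has an optimal solution bounded by $M$.
\end{theorem}

\begin{proof}
The sets $K_n:=\{\eta\in\mathbb{C}:|\eta|\le M,\ J(\eta)\le\alpha+1/n\}$ are
convex and decreasing. They are nonempty, since truncating $\eta$ at $\pm M$
does not increase $|\xi-\eta|$. So $d_n:=\inf_{\eta\in K_n}E_{P_0}[\eta^2]$
increases to a limit $d\le M^2$. Choose $\eta_n\in K_n$ with
$E_{P_0}[\eta_n^2]\le d_n+1/n$. For $m\ge n$ the midpoint of $\eta_n$ and
$\eta_m$ is in $K_n$, and the parallelogram law gives
\[
E_{P_0}[(\eta_n-\eta_m)^2]\le4(d+1/n)-4d_n\to0\qquad(n\to\infty).
\]
Thus $(\eta_n)$ is Cauchy in $L^2(P_0)$ and a subsequence converges
$P_0$-almost surely. Let $\hat\eta$ now denote the upper limit of this
subsequence. Then $\hat\eta\in\mathbb{C}$ and $|\hat\eta|\le M$. Along the
subsequence, (\ref{fatou}) holds for every $P\in\mathcal{Q}$, so
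$J(\hat\eta)\le\alpha$.
\end{proof}

\section{A characterization of the minimum mean square estimator}

The proof in \cite{JS} also shows that the estimator is part of a saddle
point of $(\eta,P)\mapsto E_P[(\xi-\eta)^2]$. This too is contained in
(\ref{ineq}).

\begin{corollary}
Let $\rho$ be continuous from above. A function $\eta^*\in\mathbb{C}$ is an
optimal solution of Problem \ref{prob} if and only if some $P\in\mathcal{P}$
satisfies
\[
\eta^*=E_P[\xi|\mathcal{C}]\quad P\text{-a.s.}
\qquad\text{and}\qquad E_P[(\xi-\eta^*)^2]=J(\eta^*).
\]
The measure $\hat P$ of Lemma \ref{key} serves for all optimal solutions.
\end{corollary}

\begin{proof}
If $J(\eta^*)=\alpha$, then (\ref{ineq}) with $\eta=\eta^*$ gives both
conditions for $P=\hat P$. Conversely, the two conditions and (\ref{pyth})
give $J(\eta^*)=E_P[(\xi-\eta^*)^2]\le E_P[(\xi-\eta)^2]\le J(\eta)$ for all
$\eta\in\mathbb{C}$.
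\end{proof}

\appendix

\section{Some basic results}

Apart from elementary integration theory, the proofs rely on the following two
facts only.

\begin{theorem}[Hahn--Banach]\label{HB}
Let $q$ be a real valued, subadditive and positively homogeneous function on a
real vector space $V$. For each $x\in V$ there is a linear functional $L\le q$
on $V$ with $L(x)=q(x)$.
\end{theorem}

This is the extension theorem \cite[Theorem 3.2]{Rudin} applied to the
functional $\lambda x\mapsto\lambda q(x)$ on $\mathbb{R}x$.

\begin{theorem}
Let $P$ be a probability measure and $\xi\in\mathbb{F}$. Then
$E_P[\xi|\mathcal{C}]$ has a version $\hat\eta\in\mathbb{C}$, and
$E_P[(\xi-\hat\eta)\zeta]=0$ for all $\zeta\in\mathbb{C}$. Taking
$\zeta=\hat\eta-\eta$ gives (\ref{pyth}).
\end{theorem}

\end{document}
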